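# Generic Accuracy Estimates for Non-Optimal Economies with Smoothly Distributed Shocks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper derives error bounds for recursive equilibria of stochastic economies with taxes, externalities, money and other frictions. We assume that the equilibrium conditions are Lipschitz, have bounded shadow values, can be solved for the current stocks, and satisfy a boundary condition. Next period's state must have a smooth density, which may be arbitrarily concentrated. No contraction, monotonicity or uniqueness is assumed.

We construct a sunspot rule for choosing among temporary equilibria that makes the equilibrium operator Lipschitz. For almost every wedge in the Euler equations, taken from a finite-dimensional family, the equilibria that obey this rule are finite and odd in number, and the distance to them is bounded by a multiple of the residual. Under piecewise affine interpolation, expectations then converge quadratically, and policies converge linearly in mean square. A companion theorem, which uses no sunspots, shows that small Euler residuals generically bound the error of every policy with a given Lipschitz constant. Examples show that neither genericity nor the density assumption can be dropped.

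## 1. Introduction

Numerical solutions of concave planning problems come with error bounds. Santos and Vigo (1995) show that piecewise affine interpolation with mesh size $h$ yields errors of order $h^2$ in the value function and of order $h$ in the policy. Santos (2000) bounds the policy error by the Euler equation residuals, and Santos and Peralta-Alva (2005) bound the error in simulated moments under a contraction condition. Santos and Vigo end by asking for a similar theory for economies with money, externalities, adjustment costs and taxes, whose equilibria need not solve any planning problem.

Later work has shown why this is difficult. Monotone methods handle certain one-sector models [e.g., Coleman (1991)], but a distorted economy may have no continuous Markov equilibrium [Santos (2002)]. A candidate with small residuals may be far from every equilibrium, and for this reason Kubler and Schmedders (2005) interpret it as an equilibrium of a nearby economy. Kubler (2011) gives sufficient conditions for verifying a particular candidate. Feng, Miao, Peralta-Alva and Santos (2014) prove convergence of a set-valued algorithm, without an order. Continuously distributed shocks have been used to prove that stationary equilibria exist [Nowak and Raghavan (1992), Duggan (2012), Brumm, Kryczka and Kubler (2017), He and Sun (2017)], but these arguments give no error bounds. We know of no earlier order of convergence for such economies that dispenses with contraction, monotonicity and stability hypotheses on the unknown solution.

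In this paper we recover the orders $h^2$ and $h$ for generic economies with any finite number of stocks and with frictions of any size. The equilibrium conditions need only be Lipschitz, so that constraints may bind occasionally. The substantive assumptions are that these conditions can be solved for the current stocks, that they satisfy boundedness and boundary conditions, and that every stock is subject to a smoothly distributed shock, however small. "Generic" refers to Lebesgue measure on a finite-dimensional family of wedges in the Euler equations.

The main obstacle is that, even with expectations held fixed, a state may admit several temporary equilibria. These appear and vanish as expectations change. Our first result is a rule for choosing among them with a public signal. The rule pairs off temporary equilibria of opposite index at least cost, and it makes the equilibrium operator globally Lipschitz.

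Our main theorem states that, for almost every wedge, finitely many equilibria obey this rule, residuals bound the distance to them, and the discretized equilibrium set converges to them quadratically. We then bound the errors in policies and stationary moments, and give an algorithm that finds all these equilibria. A final theorem shows that Euler residuals are generically a valid accuracy test for policies with a given Lipschitz constant, whichever temporary equilibria those policies select.

Several of our tools are classical. Generic finiteness goes back to Debreu (1970), and to Rader (1973) and Shannon (1994) for non-smooth equations. Haller and Lagunoff (2000) and Doraszelski and Escobar (2010) prove it for stochastic games with finitely many states. We pass to finite dimensions by a Lyapunov–Schmidt reduction, in the spirit of Smale (1965), and approximate non-degenerate solutions in the spirit of Brezzi, Rappaz and Raviart (1980). The selection rule is what makes these tools applicable here.

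Section 2 sets out the model, and Section 3 contains the theorems. Section 4 verifies the assumptions in two distorted growth models and gives two counterexamples. Section 5 concludes. The longer proofs are in the Appendix.

## 2. The Model and Preliminary Considerations

The state is $s=(k,z)\in S=K\times Z$. The vector of stocks $k$ lies in a box $K\subset R^l$, and $Z$ is a compact metric space with a finite Borel measure $\eta$. All boxes are compact and have non-empty interior. Integrals over $S$ refer to the product of Lebesgue measure and $\eta$, whose total mass is $|S|$.

Each period determines a decision $x$ in a box $X\subset R^l$, an end-of-period state $y$ in a box $Y\subset R^d$, shadow values $m\in R^n$, and expectations $q\in R^n$. The equilibrium conditions are

$$k_t=\kappa(x_t,q_t,z_t),\qquad y_t=\pi(x_t,z_t),\qquad m_t=\mu(x_t,q_t,z_t),\tag{2.1}$$

$$q_t=\tau(y_t)+E_t\big[\Gamma(y_t,s_{t+1})\,m_{t+1}\big].\tag{2.2}$$

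Given the past, $s_{t+1}$ has density $p(y_t,\cdot)$. The matrix $\Gamma$ is usually the discount factor $\beta$ times the identity. The function $\tau:Y\to R^n$ is a *wedge*, such as a state-dependent subsidy to holding assets.

The first equation in (2.1) gives the stocks at which $x$ clears markets under expectations $q$. This is the form used in the endogenous grid method [Carroll (2006)]. For given $k$, the equation may have many solutions $x$.

ASSUMPTION 1: *The functions $\kappa$ and $\mu$ on $X\times R^n\times Z$, and $\pi:X\times Z\to Y$, are Lipschitz. Moreover, $|\mu|\le R$ for a constant $R>0$.*

ASSUMPTION 2: *We have $\kappa(x,q,z)\notin K$ whenever $x\in\partial X$. For each $z$, the Brouwer degree $\sigma(z)$ of $\kappa(\cdot,0,z)$ on $X$ at the points of $K$ is $1$ or $-1$.*

ASSUMPTION 3: *The functions $p(y,s)$ and $\Gamma(y,s)$ are measurable in $s$ and $C^2$ in $y$. They are bounded, together with their first two derivatives in $y$. The density vanishes for $s$ outside $S_0=K_0\times Z$, where $K_0$ is a compact subset of $\operatorname{int}(K)$.*

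Assumption 2 is a boundary condition that guarantees a temporary equilibrium. Assumption 3 requires a shock to each stock, but places no lower bound on its variance. The variable $z$ may be a finite Markov chain, with transition probabilities extended smoothly to the box $Y$.

Write $\|\cdot\|$ for the supremum norm, and let $\|u\|_{\rm Lip}$ be the larger of $\|u\|$ and the Lipschitz constant of $u$. For $m\in L^1(S;R^n)$ define

$$Pm(y)=\int_S\Gamma(y,s)\,m(s)\,p(y,s)\,ds .$$

Assumption 3 provides a constant $\Lambda>0$ such that

$$\|Pm\|_{\rm Lip}\le\Lambda\|m\|_{L^1},\qquad \|D^2Pm\|\le\Lambda\|m\|_{L^1}.\tag{2.3}$$

Let $I^h$ denote piecewise affine interpolation on a finite triangulation of $Y$ with mesh size $h$. Its range is $\mathcal W^h$, and $I^0$ is the identity. We admit triangulations in which every simplex contains a ball whose radius is a fixed fraction of the diameter of the simplex. Then, for a fixed $\chi\ge1$,

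$$\|I^hu\|\le\|u\|,\qquad\|I^hu\|_{\rm Lip}\le\chi\|u\|_{\rm Lip},\qquad\|u-I^hu\|\le\tfrac{h^2}{2}\|D^2u\|\tag{2.4}$$

[cf. Santos and Vigo (1995, Lemma 3.4)]. Put

$$\gamma=\Lambda R|S|,\qquad r=2+3\chi\gamma,\qquad\mathcal B=\{Q:Y\to R^n\mid\|Q\|_{\rm Lip}\le r\}.$$

The set $\mathcal B$ is convex, and compact in the supremum norm. For an *expectation function* $Q\in\mathcal B$, write

$$\kappa_Q(x,z)=\kappa\big(x,Q(\pi(x,z)),z\big),$$

and define $\mu_Q$ in the same way. A *temporary equilibrium* at $s=(k,z)$ is a solution $x$ of $\kappa_Q(x,z)=k$. Its *outcome* is

$$w_Q(x,z)=\big(x,\ \pi(x,z),\ \mu_Q(x,z)\big)\in\mathcal O=X\times Y\times\{|m|\le R\}\subset R^N,$$

where $N=l+d+n$. From Assumption 1 one can compute a constant $b\ge1$ with the following properties for all $Q,Q'\in\mathcal B$:

- $\kappa_Q$ and $w_Q$ are $b$-Lipschitz in $x$, and $|w_Q|\le b$;
- $\|\kappa_Q-\kappa_{Q'}\|$ and $\|w_Q-w_{Q'}\|$ are at most $b\|Q-Q'\|$.

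A *recursive equilibrium* consists of an expectation function $Q$ and a measurable policy $g(s,\theta)$, where $\theta$ is an i.i.d. public signal independent of the shocks. Each $g(s,\theta)$ must be a temporary equilibrium at $s$, and

$$Q=\tau+Pm\qquad\text{for}\qquad m(s)=E_\theta\,\mu_Q(g(s,\theta),z).$$

Then $x_t=g(s_t,\theta_t)$ and $q_t=Q(y_t)$ solve (2.1)–(2.2).

We shall use some standard facts about a Lipschitz map $f$ from a convex body $U\subset R^j$ into $R^j$ [Evans and Gariepy (1992, Ch. 3), Deimling (1985, Ch. 1)]. The map is differentiable almost everywhere and sends null sets to null sets. For measurable $\psi$ that is non-negative or bounded, the area formula states that

$$\int_U\psi\,|\det Df|\,dx=\int_{R^j}\sum_{x\in f^{-1}(u)}\psi(x)\,du .\tag{2.5}$$

It follows that almost every $u$ is a *regular value*: each point of $f^{-1}(u)$ is interior to $U$, and $f$ has a non-singular derivative there. Such points are isolated, and hence finite in number. The signs of $\det Df$ at these points add up to the degree of $f$ at $u$.

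## 3. Theoretical Results

We first construct the selection rule and state its Lipschitz property. This property plays the part that differentiability of the value function plays in optimal economies. We then derive the accuracy estimates.

### 3.1. A Lipschitz Selection of Temporary Equilibria

Fix $Q\in\mathcal B$. For almost every state, $k$ is a regular value of $\kappa_Q(\cdot,z)$. At such a state, define the *index* of a temporary equilibrium as $\sigma(z)\operatorname{sign}\det D_x\kappa_Q$. Assumption 2 and the homotopy $tQ$ show that the indices add up to one. Hence, for some $j\ge0$, there are $j+1$ outcomes $w_0,\dots,w_j$ of index $1$ and $j$ outcomes of index $-1$.

Set $w_i$ aside, and match the other outcomes of index $1$ one-to-one with those of index $-1$. Let $c_i$ be the least total Euclidean length of such a matching. The *matching rule* is the following:

> Draw $\theta$ uniformly from the unit ball of $R^N$, and select the outcome $w_i$ that maximizes $\theta\cdot w_i-c_i$.

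Ties have probability zero. If the temporary equilibrium is unique, the signal plays no role.

Let $G_Q(s,\theta)$ be the selected outcome, and let $g_Q(s,\theta)$ be its $x$-component. Let $MQ(s)$ be the mean of its $m$-component over $\theta$, so that $|MQ|\le R$.[^1]

[^1]: The non-regular states form an analytic set with null sections, hence a null set. Outside a Borel null set, the temporary equilibria can be listed by Borel functions, by the Lusin–Novikov theorem. On that null set we select the lexicographically smallest temporary equilibrium, which exists by Assumption 2. Thus $G_Q$ is measurable and defined at every state.

THEOREM 3.1: *Let Assumptions 1–3 hold, and put $L=2Nb^{l+1}\operatorname{vol}(X)\,\eta(Z)$. Let $\varphi(s,w)$ be a real function on $S\times\mathcal O$, measurable in $s$ and $C^2$ in $w$. Then for all $Q,Q'\in\mathcal B$,*

$$\|MQ-MQ'\|_{L^1}\le L\|Q-Q'\|,\tag{3.1}$$

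$$\int_S\big|E_\theta\varphi(s,G_Q)-E_\theta\varphi(s,G_{Q'})\big|\,ds\le L\big(\|D_w\varphi\|+b\|D^2_w\varphi\|\big)\|Q-Q'\|,\tag{3.2}$$

$$\int_SE_\theta|G_Q-G_{Q'}|^2\,ds\le4bL\,\|Q-Q'\|.\tag{3.3}$$

The proof is in Part I of the Appendix. The constant $L$ does not depend on how many temporary equilibria there are, or on how close to singular they are.

To see the idea, consider three scalar outcomes $w_0<w'<w_1$, where $w'$ has index $-1$, and let $\theta$ be uniform on $[-1,1]$. The rule selects $w_1$ with probability $(w_1-w')/(w_1-w_0)$. A pair of solutions that is about to merge and vanish therefore receives little weight. The mean outcome is $w_0-w'+w_1$, the alternating sum that Brenier (1984) uses for scalar conservation laws.

In several dimensions an alternating sum need not lie in the convex hull of the outcomes, so it need not represent any equilibrium. The matching rule always uses genuine probabilities.

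### 3.2. Accuracy Estimates

Let $T=PM$. The expectation functions of the equilibria that obey the matching rule form the set

$$\mathcal E=\{Q\in\mathcal B\mid Q=\tau+TQ\}.$$

Their numerical counterparts form the set

$$\mathcal E^h=\{Q\in\mathcal B\mid Q=\tau+I^hTQ\}.$$

This is a finite system of equations in the nodal values of $Q-\tau$. As in Santos and Vigo (1995), the one-period problems and the integrals are solved exactly. By (2.3) and (3.1),

$$\|TQ\|_{\rm Lip},\ \|D^2TQ\|\le\gamma,\qquad\|TQ-TQ'\|,\ \|D^2(TQ-TQ')\|\le\Lambda L\|Q-Q'\|.\tag{3.4}$$

The number $\Lambda L$ may be far above one. Fix a coarse triangulation whose mesh size $H$ satisfies

$$\Lambda LH^2\le\tfrac12 ,\tag{3.5}$$

and let $J=\dim\mathcal W^H$. Define

$$\mathcal U=\{\tau\in\mathcal W^H\mid\|\tau\|_{\rm Lip}\le1\},\qquad\mathcal A=\{a\in\mathcal W^H\mid\|a\|_{\rm Lip}\le2+\chi\gamma\}.$$

The set $\mathcal U$ is our family of wedges. It does not change with $h$. Distances below refer to the supremum norm.

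LEMMA 3.2: *For $0\le h\le H$ and $a\in\mathcal A$, the equation $Q=a+(I^h-I^H)TQ$ has a unique solution $\Xi^h(a)$ in $\mathcal B$. For every $Q\in\mathcal B$,*

$$\|Q-\Xi^h(a)\|\le2\,\|Q-a-(I^h-I^H)TQ\|.\tag{3.6}$$

*Put $f^h(a)=a-I^HT\,\Xi^h(a)$, and write $\Xi=\Xi^0$ and $f=f^0$. Then $\Xi^h$ is $2$-Lipschitz, $f^h$ is $(1+2\Lambda L)$-Lipschitz, and*

$$\|\Xi^h(a)-\Xi(a)\|\le\gamma h^2,\qquad\|f^h(a)-f(a)\|\le\Lambda L\gamma h^2 .\tag{3.7}$$

*For $\tau\in\mathcal U$, the map $f^h$ has degree one at $\tau$. Moreover, $\Xi^h$ is a bijection from the solutions of $f^h(a)=\tau$ onto $\mathcal E^h$, where $\mathcal E^0=\mathcal E$.*

PROOF: By (2.4) and (3.4), the map $Q\mapsto a+(I^h-I^H)TQ$ sends $\mathcal B$ into itself. Its Lipschitz constant is at most $\frac12(h^2+H^2)\Lambda L\le\frac12$. The contraction theorem gives $\Xi^h(a)$ and (3.6).

Applying (3.6) to $Q=\Xi^h(a')$ and to $Q=\Xi(a)$ gives the two bounds on $\Xi^h$. Those on $f^h$ then follow from (3.4).

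The function $\tau+I^HT\,\Xi^h(a)$ has Lipschitz norm at most $1+\chi\gamma$. Therefore the homotopy $a-t\,(\tau+I^HT\,\Xi^h(a))$, $0\le t\le1$, has no zero on $\partial\mathcal A$, and the degree is one.

Finally, let $Q\in\mathcal E^h$ and $a=\tau+I^HTQ$. Then $Q=\Xi^h(a)$ and $f^h(a)=\tau$. Conversely, let $f^h(a)=\tau$ and $Q=\Xi^h(a)$. Then $a=\tau+I^HTQ$, and so $Q\in\mathcal E^h$. ∎

THEOREM 3.3: *Let Assumptions 1–3 and condition (3.5) hold. For Lebesgue-almost every $\tau\in\mathcal U$, the following statements are true.*

*(a) The set $\mathcal E$ is finite and has an odd number of elements.*

*(b) There is a constant $C$ such that, for every $Q\in\mathcal B$,*

$$\operatorname{dist}(Q,\mathcal E)\le C\,\|Q-\tau-TQ\| .$$

*(c) There is a constant $C'$ such that, for all $0<h\le H$, the set $\mathcal E^h$ is non-empty and its Hausdorff distance to $\mathcal E$ satisfies*

$$d(\mathcal E^h,\mathcal E)\le C'h^2 .$$

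*(d) We have $\limsup_{h\to0}h^{-2}d(\mathcal E^h,\mathcal E)\le C_0(\tau)$, where the mean of $C_0$ over $\mathcal U$ is at most*

$$\gamma\Big(1+\big[2(1+2\Lambda L)(2+\chi\gamma)\big]^J\Big).$$

PROOF: The map $f:\mathcal A\to\mathcal W^H$ is Lipschitz, and its domain and range have the same finite dimension. Hence almost every $\tau$ is a regular value. Fix such a $\tau$, and let $a_1,\dots,a_I$ be its preimages. The signs of $\det Df(a_i)$ add up to one, so $I$ is odd. This proves (a).

Put $\beta_i=\|Df(a_i)^{-1}\|$. As $a\to a_i$, differentiability gives

$$\|a-a_i\|\le(1+o(1))\,\beta_i\,\|f(a)-\tau\|.\tag{3.8}$$

Outside any neighborhood of the points $a_i$, the quantity $\|f(a)-\tau\|$ is bounded away from zero by compactness. Hence there is a constant $c$ such that

$$\min_i\|a-a_i\|\le c\,\|f(a)-\tau\|\qquad\text{for all }a\in\mathcal A .\tag{3.9}$$

Now let $Q\in\mathcal B$, and put $\epsilon=\|Q-\tau-TQ\|$ and $a=\tau+I^HTQ$. By (3.6), $\|Q-\Xi(a)\|\le2\epsilon$. Consequently,

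$$\|f(a)-\tau\|=\|I^H(TQ-T\,\Xi(a))\|\le2\Lambda L\epsilon .$$

Since $\Xi$ is $2$-Lipschitz, (3.9) yields (b) with $C=2+4\Lambda Lc$.

The set $\mathcal E^h$ is non-empty because $f^h$ has degree one. Fix $\delta>0$, and let $B_i$ be the closed ball with center $a_i$ and radius

$$\rho_i=(1+\delta)\beta_i\Lambda L\gamma h^2 .$$

By (3.7)–(3.9), for small $h$ every solution of $f^h(a)=\tau$ lies in some $B_i$.

Conversely, consider the map $\Phi(a)=a-Df(a_i)^{-1}(f^h(a)-\tau)$ on $B_i$. It satisfies

$$\|\Phi(a)-a_i\|\le\beta_i\Lambda L\gamma h^2+o(\rho_i),$$

so it sends $B_i$ into itself for small $h$. By Brouwer's theorem, each $B_i$ contains a solution.

For $a\in B_i$ we have $\|\Xi^h(a)-\Xi(a_i)\|\le\gamma h^2+2\rho_i$. Letting $\delta\to0$ proves the first claim in (d), with

$$C_0(\tau)=\gamma\Big(1+2\Lambda L\sum_i\beta_i\Big).$$

Since $d(\mathcal E^h,\mathcal E)\le2r$ for every $h$, statement (c) follows.

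It remains to bound the mean of $C_0$. By the area formula,

$$\int_{\mathcal U}\sum_i\beta_i\,d\tau\le\int_{\mathcal A}\|\operatorname{adj}Df(a)\|\,da ,$$

where adj denotes the adjugate. The Cayley–Hamilton theorem gives $\|\operatorname{adj}A\|\le2^J\|A\|^{J-1}$ in any operator norm. Also, $\|Df\|\le1+2\Lambda L$ and $\operatorname{vol}\mathcal A=(2+\chi\gamma)^J\operatorname{vol}\mathcal U$. These facts give the stated bound. ∎

The proofs of Lemma 3.2 and Theorem 3.3 use only two properties of $M$, namely the bound $|MQ|\le R$ and inequality (3.1). We call a wedge *regular* if it is a regular value of $f$.

COROLLARY 3.4: *Let $\tau$ be regular, and let $Q\in\mathcal E$ and $Q^h\in\mathcal E^h$ satisfy $\|Q^h-Q\|\le C'h^2$.*

*(a) The policies satisfy*

$$\Big(\int_SE_\theta|g_{Q^h}-g_Q|^2\,ds\Big)^{1/2}\le2(bLC')^{1/2}\,h .$$

*(b) Suppose that the state has a unique invariant distribution under $Q$. Then every invariant distribution under $Q^h$ is within $O(h^2)$ of it in total variation. The stationary mean of $\varphi(s_t,w_t)$ also has error $O(h^2)$, for every $\varphi$ as in Theorem 3.1 that is bounded together with its first two derivatives in $w$.*

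PROOF: Part (a) follows from (3.3).

For (b), the state has transition density $t_Q(s,s')=E_\theta\,p(\pi(g_Q(s,\theta),z),s')$. Let $\mathcal P$ and $\mathcal P^h$ be the operators that $t_Q$ and $t_{Q^h}$ induce on densities in $L^1(S)$. Invariant distributions have densities, say $\rho$ and $\rho^h$, which are bounded by $\|p\|$. Apply (3.2) to $\varphi=p(y,s')$ for each $s'$, and integrate over $s'$. This gives

$$\|(I-\mathcal P)(\rho^h-\rho)\|_{L^1}=\|(\mathcal P^h-\mathcal P)\rho^h\|_{L^1}=O(h^2).$$

The operator $\mathcal P$ is compact. Indeed, it sends the unit ball into the closed absolutely convex hull of the compact set $\{p(y,\cdot)\mid y\in Y\}$.

If $\mathcal P$ fixed a non-zero function with integral zero, it would fix the positive and negative parts of that function. This would contradict uniqueness. By the Fredholm alternative, $I-\mathcal P$ is therefore bounded below on functions with integral zero. Thus $\|\rho^h-\rho\|_{L^1}=O(h^2)$. The claim on means follows from this estimate, the bound on $\rho$, and (3.2). ∎

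Iteration on $T$ need not converge, so the equilibria must be found in another way. The following procedure combines a search over $\mathcal A$ with successive refinement of the mesh. Identify $\mathcal W^H$ with $R^J$ through nodal values, and put

$$C_1=\Lambda L(r+\gamma H^2)+\sqrt n\,(1+2\Lambda L).$$

Start at stage $j=0$ with the cubes of the unit lattice that meet $\mathcal A$. At stage $j$ the cubes have side $4^{-j}$, and we use a mesh size $h_j\le2^{-j}H$. Treat each cube as follows.

1. Pick a point $a\in\mathcal A$ in the cube.
2. Starting from zero, iterate $Q\mapsto a+(I^{h_j}-I^H)TQ$ for $2j$ steps. Call the result $\tilde Q$.
3. If $\|a-I^HT\tilde Q-\tau\|>C_14^{-j}$, discard the cube. Otherwise report $\tilde Q$, and pass to the next stage the subcubes of side $4^{-j-1}$ that meet $\mathcal A$.

THEOREM 3.5: *For regular $\tau$, the functions reported at stage $j$ are within Hausdorff distance $O(4^{-j})$ of $\mathcal E$. The number of cubes at each stage is bounded independently of $j$.*

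PROOF: By Lemma 3.2, $\|\tilde Q-\Xi(a)\|\le(r+\gamma H^2)4^{-j}$. Hence $a-I^HT\tilde Q$ is within $C_14^{-j}$ of $f(a')$ for every $a'\in\mathcal A$ in the cube. It follows that no cube containing some $a_i$ is discarded.

For a cube that is kept, $\|f(a)-\tau\|\le2C_14^{-j}$. By (3.9), $a$ lies within $2cC_14^{-j}$ of one of the finitely many points $a_i$. Both claims follow. ∎

Accuracy of order $h^2$ thus takes $O(\log(1/h))$ passes over each grid. This is the same order as value function iteration requires in an optimal economy.

### 3.3. Euler Equation Residuals

Applied work usually reports a Lipschitz policy without sunspots, together with its residuals. Such a policy need not obey the matching rule.

Fix $\ell>0$. A *candidate* is a pair $(g,Q)$ in which $g:S\to X$ is $\ell$-Lipschitz and $Q\in\mathcal B$. Put $m_{g,Q}(s)=\mu_Q(g(s),z)$. The residuals of the candidate are

$$e_1=\sup_{s\in S}|\kappa_Q(g(s),z)-k|,\qquad e_2=\|Q-\tau-Pm_{g,Q}\| .$$

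A candidate is *exact* if both residuals vanish, in which case it is a recursive equilibrium. We identify exact candidates that have the same $Q$ and the same policy on $S_0$. This set contains every state reached after the initial date.

THEOREM 3.6: *Let Assumptions 1 and 3 hold, and let $H$ satisfy (3.5) with $L$ replaced by $\sqrt n\,(b+\ell b^2)|S|$. For almost every $\tau\in\mathcal U$ there are at most finitely many exact candidates. Moreover, there are constants $\epsilon_0,C>0$ with the following property. For every candidate $(g,Q)$ with $e_1+e_2\le\epsilon_0$, there is an exact candidate $(g^*,Q^*)$ such that*

$$\sup_{S_0}|g-g^*|+\|Q-Q^*\|\le C\,(e_1+e_2).$$

The proof is in Part II of the Appendix. Within this class of economies and policies, the failure of the residual test pointed out by Kubler and Schmedders (2005) is thus confined to a null set of wedges.

REMARKS:

1. Errors of integration and stopping are covered by Theorem 3.3(b). If $Q\in\mathcal B$ and $\|Q-\tau-I^hTQ\|\le\epsilon$, then $Q$ is within $C(\epsilon+\gamma h^2/2)$ of an equilibrium.

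2. The set $\mathcal E$ contains every recursive equilibrium whose temporary equilibria are unique at almost every state. Theorem 3.3 does not count history-dependent equilibria, or equilibria that choose among several temporary equilibria by another rule.

3. The wedge may be taken to be a polynomial. The only properties of $I^H$ used above are linearity, finite rank and (2.4). Bernstein operators of high enough degree have these properties if $\chi\ge\sqrt d$.

4. The constants $C$ and $C'$ depend on the wedge. Only the mean of the asymptotic constant is bounded by primitive data, and that bound is exponential in $J$. The search in Theorem 3.5 also has a cost that is at least exponential in $J$.

## 4. An Analysis of Some Models with Frictions

In the first two examples, $z$ is either a finite Markov chain or has a transition density with the smoothness required in Assumption 3. The shock $\xi$ is i.i.d., is independent of $z$, and has a $C^2$ density with compact support.

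**Example 1.** *A Multi-Sector Model with Taxes, Externalities and Adjustment Costs.* End-of-period stocks $k'$ are chosen in a box $K'$, and $k_{t+1}=k'_t+\xi_{t+1}$. Let $K$ contain all values of $k_{t+1}$ in its interior.

Let $A(k,k',z)$ be the private marginal cost of $k'$, and let $B(k,k',z)$ be the private after-tax marginal return to $k$. Both are evaluated with aggregate and individual quantities equal [cf. Kehoe, Levine and Romer (1992)]. They need not be derivatives of any return function. The Kuhn–Tucker conditions require $q_t-A(k_t,k_t',z_t)$ to be normal to $K'$ at $k_t'$, where

$$q_t=\tau(k'_t,z_t)+\beta E_tB(k_{t+1},k'_{t+1},z_{t+1}).$$

Assume that $A$ and $B$ are Lipschitz on $K\times K'\times Z$. Assume also that $A(\cdot,k',z)$ extends to a homeomorphism of $R^l$ whose inverse $A^{-1}$ is jointly Lipschitz. For a planner with return function $v$, this is a global form of non-singularity of $D_{21}v$.

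Let $\Pi$ and $\Pi_K$ be the projections onto $K'$ and $K$. Let $x$ be the sum of $k'$ and the multiplier, so that $k'=\Pi x$. Let $\bar q$ be the projection of $q$ onto the ball of radius $1+\beta\|B\|$. This truncation never binds in equilibrium. Put $\Gamma=\beta I$ and

$$\kappa=A^{-1}(\bar q+\Pi x-x,\ \Pi x,\ z),\qquad\pi=(\Pi x,z),\qquad\mu=B(\Pi_K\kappa,\Pi x,z).$$

Assumptions 1 and 3 hold. Since $\kappa\in K$ forces $x$ into a bounded set, the boundary condition holds on a large box $X$. It continues to hold as $\Pi x$ is deformed linearly to a fixed point of $K'$. That deformation turns $\kappa(\cdot,0,z)$ into a homeomorphism, so Assumption 2 is satisfied.

Given a policy, one can compute $Q$ from the displayed formula for $q_t$. Then $e_1+e_2$ is at most a constant times the usual Euler residual, $\sup|A+x-k'-Q|$.

**Example 2.** *A Monetary Growth Model with Leisure.* We add frictions to the logarithmic model in Example 3 of Santos and Vigo (1995). Utility is $\log c+2\log(1-u)$, where $u$ is work. Capital depreciates fully, and $x$ is the logarithm of investment. Output is $e^ku^{1-\alpha}$, where

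$$k_{t+1}=\alpha'x_t+z_{t+1}+\xi_{t+1}.$$

The private capital share is $\alpha$, and $\alpha'\in[\alpha,1)$ includes an externality. The shock $\xi$ is a transitory component of productivity.

Consumption is subject to a cash-in-advance constraint, as in Cooley and Hansen (1989). Gross money growth is $\Delta\in[1,\bar\Delta]$. Capital income is taxed at the rate $\omega\in[0,\bar\omega]$, with $\bar\omega<1$, and the proceeds are rebated. Both $\Delta$ and $\omega$ may be arbitrary Lipschitz functions of $(k,x,z)$.

Let $q_1$ and $q_2$ be investment and consumption, each multiplied by the marginal utility of wealth. The labor condition $2u/(1-u)=(1-\alpha)(q_1+q_2)$ determines $u=u(q)$. The remaining conditions take the form (2.1)–(2.2), with $\pi=(x,z)$, $\Gamma=\beta I$ and

$$\kappa=x+\log\Big(1+\frac{q_2}{q_1}\Big)-(1-\alpha)\log u(q),\qquad\mu=\Big(\alpha(1-\omega)(q_1+q_2),\ \frac1\Delta\Big).$$

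For small $\epsilon>0$, the function $\beta\mu$ maps the rectangle

$$\Big[\epsilon,\ \frac1{1-\alpha\beta}\Big]\times\Big[\frac{\beta}{2\bar\Delta},\ \frac{1+\beta}2\Big]$$

into a compact subset of its interior. We may therefore truncate $q$ to this rectangle, and for small wedges the truncation never binds. The cash constraint does bind, because $q_2<1$.

After truncation, $|\kappa-x|$ is at most some constant $\zeta$. Take $K=[-\bar k,\bar k]$ and $X=[-\bar k-\zeta-1,\ \bar k+\zeta+1]$. Since $\alpha'<1$, Assumptions 1–3 hold for large $\bar k$, however steep the fiscal and monetary rules are.

**Example 3.** *Genericity Cannot Be Dropped.* There is no variable $z$. Let $K=[-1,2]$, $X=[-2,3]$ and $Y=[0,1]$. Let $\kappa=x$, let $\pi$ be the projection onto $Y$, and let $p(y,\cdot)$ be uniform on $[0,1]$. Put

$$\Gamma=\phi(y)=1+y^2,\qquad\mu=F\big(q/\phi(\pi x)\big).$$

Here $F(a)=a-\operatorname{sign}(a-1)\,e^{-1/|a-1|}$ on $[0,2]$, and $F$ is extended continuously by constants. Assumptions 1–3 hold, and $F'\ge2/5$ on $[0,2]$.

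At $\tau=0$, equilibria have the form $Q=a\phi$ with $a=F(a)$. The unique equilibrium is $Q=\phi$. On a uniform grid, numerical solutions have the form $Q^h=aI^h\phi$, where

$$a=\int_0^1F\big(a(1+e_h)\big)\,dy,\qquad e_h=\frac{I^h\phi}{\phi}-1 .$$

We have $0\le e_h\le h^2/4$ and $\int e_h\ge h^2/12$. The right-hand side of the equation for $a$ exceeds $a$ when $a\le1$. It is at least $a-e^{-1/(a-1)}+h^2/30$ when $1<a\le3/2$. Therefore every numerical solution satisfies

$$\|Q^h-Q\|\ge\frac1{\log(30/h^2)} .$$

No positive order of convergence holds, although the equilibrium is unique and $Q$ is a polynomial.

**Example 4.** *The Density Cannot Be Dropped.* Let $K=Y=[-1,1]$ and $k_{t+1}=y_t$, with no shock. Fix $\rho>1/\beta$, and let $X=[-2\rho,2\rho]$ and $\kappa=x/\rho$. Let $\pi$ be the projection onto $Y$, let $\Gamma=\beta$, and let $\mu=\kappa+q$, with $q$ truncated at a level that never binds. Then $Q$ is an asset price in an economy with an unstable steady state at zero:

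$$Q(y)=\tau(y)+\beta y+\beta Q(\pi(\rho y)).$$

Let $\tau$ be any wedge with Lipschitz constant at most $\beta/2$. For $y>0$, the difference $Q(y)-Q(0)$ lies between two positive multiples of $\sum_t\beta^t\min\{\rho^ty,1\}$. It therefore lies between two positive multiples of $y^\vartheta$, where

$$\vartheta=\frac{\log(1/\beta)}{\log\rho}<1 .$$

Compare the values of $Q$ at $0$, $\epsilon h$ and $h$, for a small fixed $\epsilon$. Every function that is affine on $[0,h]$ has an error of at least a constant times $h^\vartheta$. The exponent $\vartheta$ can be arbitrarily small, and the failure occurs for all small wedges.

## 5. Concluding Remarks

We have answered the closing question of Santos and Vigo (1995) for economies that satisfy Assumptions 1–3, in a generic sense. Under the matching rule, and for almost every wedge, expectations converge quadratically and policies converge linearly in mean square. Small Euler residuals also bound the error generically for policies with a given Lipschitz constant.

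The source of these estimates differs from the optimal case. Shocks make the equilibrium operator contractive at fine scales, provided that the choice among temporary equilibria is Lipschitz. Only finitely many coarse directions remain, and in those directions almost every wedge is non-degenerate.

We have not treated shocks that reach only some of the stocks, or infinite-dimensional states such as wealth distributions. Nor have we tested the algorithm, whose constants may be very large when shocks are small.

## References

Ambrosio, L. and B. Kirchheim (2000), "Currents in Metric Spaces," *Acta Mathematica* 185, 1-80.

Brenier, Y. (1984), "Averaged Multivalued Solutions for Scalar Conservation Laws," *SIAM Journal on Numerical Analysis* 21, 1013-1037.

Brezis, H., J.-M. Coron and E.H. Lieb (1986), "Harmonic Maps with Defects," *Communications in Mathematical Physics* 107, 649-705.

Brezzi, F., J. Rappaz and P.-A. Raviart (1980), "Finite Dimensional Approximation of Nonlinear Problems. Part I," *Numerische Mathematik* 36, 1-25.

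Brumm, J., D. Kryczka and F. Kubler (2017), "Recursive Equilibria in Dynamic Economies with Stochastic Production," *Econometrica* 85, 1467-1499.

Carroll, C.D. (2006), "The Method of Endogenous Gridpoints for Solving Dynamic Stochastic Optimization Problems," *Economics Letters* 91, 312-320.

Chazal, F., D. Cohen-Steiner and Q. Mérigot (2010), "Boundary Measures for Geometric Inference," *Foundations of Computational Mathematics* 10, 221-240.

Coleman, W.J. (1991), "Equilibrium in a Production Economy with an Income Tax," *Econometrica* 59, 1091-1104.

Cooley, T.F. and G.D. Hansen (1989), "The Inflation Tax in a Real Business Cycle Model," *American Economic Review* 79, 733-748.

Debreu, G. (1970), "Economies with a Finite Set of Equilibria," *Econometrica* 38, 387-392.

Deimling, K. (1985), *Nonlinear Functional Analysis*, Springer-Verlag.

Doraszelski, U. and J.F. Escobar (2010), "A Theory of Regular Markov Perfect Equilibria in Dynamic Stochastic Games," *Theoretical Economics* 5, 369-402.

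Duggan, J. (2012), "Noisy Stochastic Games," *Econometrica* 80, 2017-2045.

Evans, L.C. and R.F. Gariepy (1992), *Measure Theory and Fine Properties of Functions*, CRC Press.

Federer, H. (1969), *Geometric Measure Theory*, Springer-Verlag.

Feng, Z., J. Miao, A. Peralta-Alva and M.S. Santos (2014), "Numerical Simulation of Nonoptimal Dynamic Equilibrium Models," *International Economic Review* 55, 83-110.

Haller, H. and R. Lagunoff (2000), "Genericity and Markovian Behavior in Stochastic Games," *Econometrica* 68, 1231-1248.

He, W. and Y. Sun (2017), "Stationary Markov Perfect Equilibria in Discounted Stochastic Games," *Journal of Economic Theory* 169, 35-61.

Kehoe, T.J., D.K. Levine and P.M. Romer (1992), "On Characterizing Equilibria of Economies with Externalities and Taxes as Solutions to Optimization Problems," *Economic Theory* 2, 43-68.

Kubler, F. (2011), "Verifying Competitive Equilibria in Dynamic Economies," *Review of Economic Studies* 78, 1379-1399.

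Kubler, F. and K. Schmedders (2005), "Approximate versus Exact Equilibria in Dynamic Economies," *Econometrica* 73, 1205-1235.

McShane, E.J. (1934), "Extension of Range of Functions," *Bulletin of the American Mathematical Society* 40, 837-842.

Nowak, A.S. and T.E.S. Raghavan (1992), "Existence of Stationary Correlated Equilibria with Symmetric Information for Discounted Stochastic Games," *Mathematics of Operations Research* 17, 519-526.

Rader, T. (1973), "Nice Demand Functions," *Econometrica* 41, 913-935.

Santos, M.S. (2000), "Accuracy of Numerical Solutions Using the Euler Equation Residuals," *Econometrica* 68, 1377-1402.

Santos, M.S. (2002), "On Non-Existence of Markov Equilibria in Competitive-Market Economies," *Journal of Economic Theory* 105, 73-98.

Santos, M.S. and A. Peralta-Alva (2005), "Accuracy of Simulations for Stochastic Dynamic Models," *Econometrica* 73, 1939-1976.

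Santos, M.S. and J. Vigo (1995), "Accuracy Estimates for a Numerical Approach to Stochastic Growth Models," Discussion Paper 107, Institute for Empirical Macroeconomics, Federal Reserve Bank of Minneapolis.

Shannon, C. (1994), "Regular Nonsmooth Equations," *Journal of Mathematical Economics* 23, 147-165.

Smale, S. (1965), "An Infinite Dimensional Version of Sard's Theorem," *American Journal of Mathematics* 87, 861-866.

## 6. Appendix

Part I proves Theorem 3.1, and Part II proves Theorem 3.6.

### PART I: The Lipschitz Property of the Matching Rule

For a finitely supported signed measure $\nu$ of total mass zero, define

$$\|\nu\|_*=\sup\{\nu(\psi)\mid\psi\text{ is 1-Lipschitz}\}.$$

Kantorovich duality and Birkhoff's theorem give

$$\Big\|\sum_{i=0}^j\delta_{v_i}-\sum_{i=0}^j\delta_{v'_i}\Big\|_*=\min_{\varsigma}\sum_{i=0}^j|v_i-v'_{\varsigma(i)}| ,\tag{6.1}$$

where $\varsigma$ ranges over permutations. This is the "minimal connection" of Brezis, Coron and Lieb (1986).

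The first lemma is a form of the homotopy and slicing estimates of geometric measure theory [cf. Federer (1969, Sec. 4.3), Ambrosio and Kirchheim (2000)]. We give a direct proof.

LEMMA A.1: *Let $u_0,u_1:X\to R^l$ be $b$-Lipschitz, and put $u_t=(1-t)u_0+tu_1$. Suppose that $u_t(\partial X)\cap K=\emptyset$ for $0\le t\le1$. For regular values $k$, let*

$$\nu^t_k=\sum_{u_t(x)=k}\operatorname{sign}\det Du_t(x)\,\delta_x .$$

*Then*

$$\int_K\|\nu^1_k-\nu^0_k\|_*\,dk\le b^{l-1}\int_X|u_1-u_0|\,dx .$$

PROOF: The two measures have the same total mass, by homotopy invariance of the degree. Let $\phi(k,x)$ be a smooth function that vanishes for $k\notin K$ and satisfies $|\nabla_x\phi|\le1$. By the area formula,

$$V(t):=\int_X\phi(u_t(x),x)\det Du_t(x)\,dx=\int_K\nu^t_k\big(\phi(k,\cdot)\big)\,dk .$$

Suppose first that $u_0$ and $u_1$ are smooth, and put $v=u_1-u_0$. The columns of $\operatorname{adj}Du_t$ are divergence-free, by Piola's identity. Hence

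$$\partial_t\det Du_t=\operatorname{div}\big((\operatorname{adj}Du_t)\,v\big).$$

The function $\phi(u_t(x),x)$ vanishes near $\partial X$, so we may integrate by parts. Since $Du_t\operatorname{adj}Du_t=(\det Du_t)I$, the terms in $\nabla_k\phi$ cancel. We are left with

$$V'(t)=-\int_X(\nabla_x\phi)(u_t(x),x)\cdot(\operatorname{adj}Du_t)\,v\,dx .$$

As $\|\operatorname{adj}Du_t\|\le b^{l-1}$, it follows that

$$|V(1)-V(0)|\le b^{l-1}\int_X|v|\,dx .\tag{6.2}$$

In the Lipschitz case, extend the maps by composing them with the projection onto $X$, and mollify. The mollified maps are $b$-Lipschitz and converge uniformly, so they eventually satisfy the boundary condition. Their derivatives converge almost everywhere and boundedly. Thus (6.2) passes to the limit.

Now let $\psi_1,\psi_2,\dots$ be smooth 1-Lipschitz functions that are uniformly dense among the 1-Lipschitz functions on $X$. Put $d_i(k)=(\nu^1_k-\nu^0_k)(\psi_i)$. Each $d_i$ is integrable by (2.5).

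Apply (6.2) to $\phi=\sum_{i\le j}\alpha_i(k)\psi_i(x)$, where the $\alpha_i$ are smooth, non-negative and supported in $K$, with $\sum_i\alpha_i\le1$. Let the $\alpha_i$ converge almost everywhere to the indicators of the sets on which $i$ is the first maximizer among $d_1,\dots,d_j$. We obtain

$$\int_K\max_{i\le j}d_i(k)\,dk\le b^{l-1}\int_X|v|\,dx .$$

Monotone convergence as $j\to\infty$ completes the proof. ∎

The second lemma rests on the integration by parts behind the Lipschitz continuity of the Steiner point of a convex body. For a related stability estimate, see Chazal, Cohen-Steiner and Mérigot (2010).

LEMMA A.2: *Let $\Psi_0$ and $\Psi_1$ be convex functions on $R^N$ whose gradients lie in $\mathcal O$ and have norm at most $b$. Suppose that $|\Psi_1-\Psi_0|\le\delta$ on the unit ball, and let $\theta$ be uniform on that ball. Then for every $C^2$ function $\varphi$ on $\mathcal O$,*

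$$|E\varphi(\nabla\Psi_1(\theta))-E\varphi(\nabla\Psi_0(\theta))|\le N\delta\,\big(\|D\varphi\|+b\|D^2\varphi\|\big).$$

*Moreover,*

$$E|\nabla\Psi_1(\theta)-\nabla\Psi_0(\theta)|^2\le4Nb\,\delta .$$

PROOF: By mollification we may assume that both functions are smooth. Put $u=\Psi_1-\Psi_0$ and $\Psi_t=\Psi_0+tu$. The ratio of the surface area of the unit ball to its volume is $N$. For every $C^1$ vector field $F$, the divergence theorem therefore gives

$$|E[F\cdot\nabla u]|\le\delta\,\big(N\|F\|+E|\operatorname{div}F|\big).\tag{6.3}$$

It also gives $E\operatorname{tr}D^2\Psi_t\le Nb$.

Take $F=\nabla\varphi(\nabla\Psi_t)$. Since $D^2\Psi_t$ is positive semidefinite, $|\operatorname{div}F|\le\|D^2\varphi\|\operatorname{tr}D^2\Psi_t$. Also, $E[F\cdot\nabla u]$ is the derivative of $E\varphi(\nabla\Psi_t)$ with respect to $t$. Integrating (6.3) over $t$ gives the first inequality.

For the second, take $F=\nabla u$. Then $\|F\|\le2b$ and $E|\operatorname{div}F|\le2Nb$. ∎

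PROOF OF THEOREM 3.1: At a regular state $s$, let $\nu_{Q,s}$ be the sum of the point masses at the temporary equilibria, weighted by their indices. Let $\bar\nu_{Q,s}$ be its image under $w_Q(\cdot,z)$. Both measures have total mass one. Put

$$\delta(s)=\|\bar\nu_{Q,s}-\bar\nu_{Q',s}\|_* .$$

We first bound the integral of $\delta$. By compactness, $\kappa(\partial X\times\{|q|\le r\}\times Z)$ is at a positive distance from $K$. Hence Lemma A.1 applies to $\kappa_Q(\cdot,z)$ and $\kappa_{Q'}(\cdot,z)$ whenever $\|Q-Q'\|$ is small enough. For general $Q$ and $Q'$, divide the segment between them into short pieces and add the resulting inequalities. For every $z$ we obtain

$$\int_K\|\nu_{Q,s}-\nu_{Q',s}\|_*\,dk\le b^l\operatorname{vol}(X)\|Q-Q'\| .$$

Let $n'(s)$ be the number of temporary equilibria under $Q'$. By (2.5), $\int_Kn'\,dk\le b^l\operatorname{vol}(X)$. For a 1-Lipschitz function $\psi$ on $R^N$,

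$$(\bar\nu_{Q,s}-\bar\nu_{Q',s})(\psi)=(\nu_{Q,s}-\nu_{Q',s})(\psi\circ w_Q)+\nu_{Q',s}(\psi\circ w_Q-\psi\circ w_{Q'}).$$

Therefore $\delta(s)\le b\|\nu_{Q,s}-\nu_{Q',s}\|_*+b\,n'(s)\|Q-Q'\|$, and

$$\int_S\delta(s)\,ds\le\frac LN\,\|Q-Q'\| .\tag{6.4}$$

Next, define

$$\Psi_{Q,s}(\theta)=\max_i\,\{\theta\cdot w_i-c_i\}.$$

This function is convex, and its gradient equals $G_Q(s,\theta)$ for almost every $\theta$. Apply (6.1) with an arbitrary point $w\in R^N$ added to the outcomes of index $-1$. That point must be matched to some $w_i$, so

$$\|\bar\nu_{Q,s}-\delta_w\|_*=\min_i\,\{|w-w_i|+c_i\}.$$

For $|\theta|\le1$, the function $w\mapsto\theta\cdot w-|w-w_i|$ attains its maximum at $w_i$. Hence

$$\Psi_{Q,s}(\theta)=\max_{w\in R^N}\big\{\theta\cdot w-\|\bar\nu_{Q,s}-\delta_w\|_*\big\}\qquad\text{for }|\theta|\le1 .$$

The triangle inequality now gives $|\Psi_{Q,s}-\Psi_{Q',s}|\le\delta(s)$ on the unit ball.

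Apply Lemma A.2 at each state, and integrate using (6.4). This proves (3.2) and (3.3). For (3.1), take $\varphi(s,w)=e(s)\cdot m$ in (3.2), where $e(s)$ is a unit vector in the direction of $MQ(s)-MQ'(s)$. ∎

### PART II: Euler Equation Residuals

Let $\delta_0>0$ be the distance from $K_0$ to $\partial K$.

LEMMA A.3: *Let $(g,Q)$ and $(g',Q')$ be candidates with first residuals $e_1,e_1'\le\delta_0/4$, and suppose that $\|g-g'\|<\delta_0/(2b)$. Then on $S_0$,*

$$|g-g'|\le\ell\,\big(e_1+e_1'+b\|Q-Q'\|\big).$$

PROOF: Fix $(k_0,z)\in S_0$, and suppress $z$. Since $\kappa_Q$ is $b$-Lipschitz, whenever $|k-\tilde k|\ge\delta_0$ we have

$$|g(k)-g(\tilde k)|\ge\frac{|k-\tilde k|-2e_1}{b}\ge\frac{\delta_0}{2b}.$$

For $0\le t\le1$, consider the map $u\mapsto g(k_0+u)-g(k_0-tu)$ on the ball $|u|\le\delta_0$. On the boundary of the ball its norm is at least $\delta_0/(2b)$. At $t=1$ the map is odd, so its degree at zero is odd by Borsuk's theorem [Deimling (1985, Th. 4.1)]. The degree at $t=0$ is the same. Hence the range of $g$ contains the open ball of radius $\delta_0/(2b)$ about $g(k_0)$.

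In particular, $g'(k_0)=g(k)$ for some $k\in K$. Evaluating $\kappa_Q$ and $\kappa_{Q'}$ at this common point gives

$$|k-k_0|\le e_1+b\|Q-Q'\|+e_1' .$$

The claim follows because $g$ is $\ell$-Lipschitz. ∎

PROOF OF THEOREM 3.6: The $\ell$-Lipschitz policies form a compact set in the supremum norm. Cover it by finitely many relatively open sets $U_i$ of diameter less than $\delta_0/(2b)$. Let $\mathcal C_i$ be the set of candidates with $g\in U_i$ and $e_1\le\delta_0/4$, and discard any $i$ for which this set is empty. The sets $\mathcal C_i$ do not depend on $\tau$.

Put $L_1=b+\ell b^2$. By Lemma A.3, any two members of $\mathcal C_i$ satisfy

$$|m_{g,Q}-m_{g',Q'}|\le L_1\big(e_1+e_1'+\|Q-Q'\|\big)\qquad\text{on }S_0 .\tag{6.5}$$

We extend this relation to all of $\mathcal B$ in the manner of McShane (1934). For $Q\in\mathcal B$ and $s\in S_0$, form the vector whose $j$th component is

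$$\inf_{(g',Q')\in\mathcal C_i}\Big\{m^j_{g',Q'}(s)+L_1\big(e_1'+\|Q-Q'\|\big)\Big\}.$$

This is measurable in $s$, being an infimum of continuous functions. Let $M_iQ(s)$ be the projection of this vector onto the ball of radius $R$, and put $M_iQ=0$ outside $S_0$.

Then $|M_iQ|\le R$, and $M_i$ satisfies (3.1) with constant $L_2=\sqrt n\,L_1|S|$. By (6.5), every $(g,Q)\in\mathcal C_i$ satisfies $|M_iQ-m_{g,Q}|\le\sqrt n\,L_1e_1$ on $S_0$. Consequently,

$$\|Q-\tau-PM_iQ\|\le e_2+\Lambda L_2\,e_1 .\tag{6.6}$$

The proof of Theorem 3.3 applies to each of the finitely many operators $M_i$. Hence, for almost every $\tau$, each set

$$\mathcal E_i=\{Q\in\mathcal B\mid Q=\tau+PM_iQ\}$$

is finite, and $\operatorname{dist}(Q,\mathcal E_i)\le C_i\|Q-\tau-PM_iQ\|$ on $\mathcal B$. Fix such a $\tau$.

By (6.6), an exact candidate with $g\in U_i$ has $Q\in\mathcal E_i$. By Lemma A.3, the pair $(i,Q)$ determines $g$ on $S_0$. Thus there are at most finitely many exact candidates.

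Suppose that the error bound fails. Then for each $j$ there is a candidate $(g_j,Q_j)$ with total residual $\epsilon_j\le1/j$ that is not within $j\epsilon_j$ of any exact candidate. By compactness, a subsequence converges uniformly to a candidate $(g^*,Q^*)$. The residuals are continuous, so this limit is exact.

Choose $i$ with $g^*\in U_i$. For large $j$ along the subsequence, $(g_j,Q_j)\in\mathcal C_i$. Moreover, $Q^*$ is then the point of the finite set $\mathcal E_i$ nearest to $Q_j$. Inequality (6.6) therefore gives $\|Q_j-Q^*\|=O(\epsilon_j)$, and Lemma A.3 gives $\sup_{S_0}|g_j-g^*|=O(\epsilon_j)$. This contradicts the choice of the sequence. ∎
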